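# Optimal Waiting Rules for Closed Non-atomic Resource Allocation Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Must a system that rations resources through waiting be prepared to lose half of its value? In the closed nonatomic games of Courcoubetis and Dimakis, queueing gives unique equilibrium rewards and, for one player type, a price of anarchy of 2. We consider all rules that offer the players a common convex menu of working time and resource consumption, and that do not ration resources in excess supply. Such a rule is *determinate* if every game has an equilibrium and unique equilibrium rewards.

With at least three resources, the determinate rules are exactly those that slow players down by a nonconstant convex function $\varphi$ of a linear delay, with $\varphi^{-3}$ also convex. With at least two resources, the least price of anarchy of a determinate rule is exactly $1.1813\ldots$, where for several types inefficiency is measured in the Pareto sense. An explicit quartic rule attains this value, and its delays converge to equilibrium under instantaneous best responses. The rule also yields envy-free, $1.182$-Pareto efficient lotteries over partial matchings in polynomial time, improving on the known factor $e^{1/e}\approx1.445$.

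## 1 Introduction

When prices do not clear a market, time often does. Drivers wait at an airport for fares, and workers on a platform wait for well-paid tasks. Courcoubetis and Dimakis [6] modelled such systems as closed games, in which a fixed mass of players divides its time between work and queues. They showed that queues, with no knowledge of the players, produce an equilibrium with unique rewards. They also showed that identical players can lose up to half of the optimal reward, and no more. We ask how much of this loss is needed to obtain a unique outcome.

Consider their first example. A mass 2 of players repeatedly chooses between two routes of unit duration, with rewards 2 and 1. The first route admits flow at rate at most 1. The optimal total reward is 3, but in equilibrium everybody queues for the first route and the total is 2.

A queue can be viewed as a way of earning credits. A player who works a fraction $\tau$ of the time earns $1-\tau$ credits, and spends $\delta_i$ of them on each unit of resource $i$. An operator who keeps accounts could use a different earning schedule. The simplest gives one credit to everybody, with no waiting. This is the pseudo-market of Hylland and Zeckhauser [12], and it restores the optimum in the example.

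The pseudo-market, however, does not determine the outcome. Take two resources, each supplied at rate 4, and two types of unit mass whose activities have unit duration. Type 1 can consume $(2,3)$ for reward 4, or $(0,2)$ for reward 3. Type 2 is its mirror image, with the resources exchanged. At $\delta=(\frac12,0)$ the types choose $(2,3)$ and $(2,0)$, so only resource 1 is exhausted. This is an equilibrium with rewards $(4,3)$. By symmetry, $\delta=(0,\frac12)$ is an equilibrium with rewards $(3,4)$. Whichever resource is expected to be scarce becomes scarce.

We find the exact boundary between these two behaviors. A rule may be any collection of convex menus of working time and consumption. No prices, smoothness or potential function are assumed. Theorem 1 shows that, with three or more resources, existence and uniqueness of equilibrium rewards in all games force a linear delay for each resource and a common slowdown function $\varphi$. The condition that separates determinate rules from the others is convexity of $\varphi^{-3}$.

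Theorem 2 shows that, with two or more resources, the best price of anarchy of a determinate rule is
$$\rho^*=1+\max_{r\ge1}\frac{(r-1)(4-r^3)}{3}=1.1813\ldots \tag{1}$$
The maximum is attained at the root $r^*=1.3220\ldots$ of $4r^3-3r^2=4$. An optimal rule replaces the earnings $1-\tau$ by $\tau-\tau^4$, held at its maximum for small $\tau$. In the first example this raises the total reward from 2 to about $2.54$.

Rationing by waiting has a long history [2]. In models of waiting lists such as [1,3], waiting has an exogenous cost. In [6] and here, its cost is the work forgone. Our convexity condition reads $\varphi\varphi''\le4(\varphi')^2$ for smooth $\varphi$. It is an analogue, for the curvature of a budget set, of the Mitjushin–Polterovich condition [15], under which a bound of 4 on the curvature of utility gives the law of demand. Deriving restrictions on individual demand from a property required of all populations is also a classical idea, see [7]. Related design results include the optimality of proportional allocation within a class of mechanisms with payments [14], and the characterization of cost-sharing rules that guarantee existence of equilibrium [9].

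For several types we use the approximate Pareto efficiency of Immorlica et al. [13]. In the random assignment problem, pseudo-market equilibria are PPAD-hard to compute [5], as are envy-free Pareto efficient lotteries [16]. Garg, Tao and Végh [8] answered a question of [16] by computing envy-free lotteries with Pareto factor arbitrarily close to $e^{1/e}$. Corollary 2 lowers this to $\rho^*$.

Section 2 defines rules and their equilibria, and Section 3 gives examples. Section 4 contains the results and their proofs. Section 5 discusses their scope.

## 2 Rationing Rules for a Linear Resource Allocation Game

There are $I$ resources, supplied at rates $b_i>0$, and finitely many player types $l$, with masses $d_l>0$. As in [6], each type has finitely many activities. They are described by durations $t_l\ge0$, rewards $c_l$, a nonnegative matrix $A_l$ of resource requirements, and a matrix $H_l$ of balance constraints. We measure activity rates per unit of player mass. A *plan* is a way of working full time, i.e., an element of
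$$Y_l=\{y\ge0:\ H_ly=0,\ t_l^Ty=1\}.$$

**Assumption 1.** *Each $Y_l$ is bounded and contains a plan with positive reward.*

This assumption is part of the definition of a game. Boundedness says that no nonzero balanced flow takes zero time. Players may be idle, so their rates lie in $X_l=\{\tau y:0\le\tau\le1,\ y\in Y_l\}$. An allocation $x=(x_l)$ is *feasible* if $x_l\in X_l$ for all $l$ and $\sum_ld_lA_lx_l\le b$.

An operator who cannot tell the types apart offers all players the same choices (compare [10]).

**Definition 1.** A *menu* is a closed convex set $B\subset[0,1]\times\mathbb R^I_+$ with nonempty interior, such that $0\le z\le\bar z\in B$ implies $z\in B$. A *best response* of type $l$ maximizes $c_l^Tx$ over $x\in X_l$ subject to $(t_l^Tx,A_lx)\in B$.

Convexity expresses that a player can alternate between two admissible ways of working. It also lets us assume that all players of one type choose the same rates.

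We identify a menu with its *slowdown*
$$g(a)=\frac1{\max\{\tau:(\tau,\tau a)\in B\}},\qquad a\in\mathbb R_+^I .$$
This is the Minkowski gauge of $B$ evaluated at $(1,a)$. It is therefore finite, continuous, convex, nondecreasing and at least 1, and $g(sa)/s$ is nonincreasing in $s>0$. The best responses are the vectors $y/g(A_ly)$, where the plan $y$ maximizes $c_l^Ty/g(A_ly)$. Their reward is positive. Resource $i$ is *free* in the menu if $g$ does not depend on $a_i$.

**Definition 2.** A *rule* $\mathcal R$ is any set of menus. A pair $(g,x)$ with $g\in\mathcal R$ is an *equilibrium* of a game if:

1. each $x_l$ is a best response to $g$;
2. $\sum_ld_lA_lx_l\le b$;
3. every resource whose constraint is slack is free in $g$.

The rule is *determinate* if every game with these $I$ resources has an equilibrium, and each reward $c_l^Tx_l$ is the same in all equilibria of that game.

The following family of rules will turn out to be the relevant one.

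**Definition 3.** A *profile* is a convex, nondecreasing, nonconstant function $\varphi:[0,\infty)\to[1,\infty)$ such that $\varphi(\xi)/\xi$ is nonincreasing. The *waiting rule* $\mathcal W_\varphi$ consists of the menus
$$g(a)=\varphi(\delta^Ta),\qquad\delta\in\mathbb R^I_+ .$$

We call $\delta$ the vector of *delays*. A plan with nominal delay $\xi=\delta^TA_ly$ requires $\varphi(\xi)-1$ units of waiting per unit of work. Resource $i$ is free exactly when $\delta_i=0$.

## 3 Examples

### 3.1 Queues, Pseudo-markets and the Quartic Rule

The profile $\varphi(\xi)=1+\xi$ gives the constraint $t_l^Tx+\delta^TA_lx\le1$. Definition 2 is then the equilibrium of [6]. The profile $\varphi(\xi)=\max(1,\xi)$ gives the pseudo-market. The function $\varphi^{-3}$ is convex in the first case, but not in the second.

The *quartic rule* has the profile
$$\varphi^*(\xi)=\begin{cases}(1-\xi)^{-1/3},&0\le\xi\le3/4,\\[2pt] 4^{4/3}\xi/3,&\xi\ge3/4.\end{cases}$$
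The two pieces have the same value and slope at $3/4$, and both $\varphi^*$ and $(\varphi^*)^{-3}$ are convex. Its menus are given by
$$\delta^Ta\le\max_{\tau\le\theta\le1}(\theta-\theta^4),$$
where $\tau$ is the working time and $a$ the rate of consumption. Waiting thus earns credits with diminishing returns. Waiting more than a fraction $1-4^{-1/3}\approx0.37$ of the time earns nothing further.

### 3.2 Ride-hailing and Crowdsourcing

In the ride-hailing model of [6], the resources are the customers in each region. The activities are busy and empty trips, and the balance constraints conserve the flow of drivers. Under the quartic rule, a pickup in region $i$ costs $\delta_i$ credits. By Theorem 2, identical drivers then earn at least $84.6\%$ of the revenue of optimal central dispatch, on every network. For queues the guarantee is $50\%$.

In the crowdsourcing model of [6], types differ in their rewards, and the ratio of optimal to equilibrium *total* reward is unbounded. No rule can repair this, because multiplying one type's rewards by a constant changes no best response. For this reason we compare rewards type by type in Section 4.2.

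### 3.3 Random Assignment

There are $n$ agents and $m$ items. Agent $l$ has utility $c_{lj}\ge0$ for item $j$, positive for some $j$. A lottery over partial matchings is described by a nonnegative matrix $x$ with row and column sums at most 1, as in [8]. These are the feasible allocations of the game with unit masses, supplies and durations, identity matrices $A_l$, and no balance constraints. All agents choose from the same set, so every equilibrium is *envy-free*: $c_l^Tx_l\ge c_l^Tx_k$ for all $l,k$.

## 4 Main Results

### 4.1 Equilibrium

Call a profile *regular* if $\varphi^{-3}$ is convex.

**Theorem 1.**

1. *If $\varphi$ is regular, then $\mathcal W_\varphi$ is determinate.*
2. *If $I\ge2$ and $\mathcal R$ is determinate, there is a regular $\varphi$ such that $\mathcal R$ contains the menu $\varphi(pa_i)$ for every $p\ge0$ and every $i$.*
3. *If $I\ge3$, then moreover $\mathcal R=\mathcal W_\varphi$.*

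Both directions rest on one expression. Given a profile, a point $\xi$ and a subgradient $\lambda>0$ at $\xi$, write
$$r=\varphi(\xi),\qquad\tau=1/r,\qquad\alpha=r-\lambda\xi,\qquad h=r/\sqrt\lambda .$$
Barred symbols refer to a second point and subgradient. For $\kappa>0$ define
$$Q(\kappa)=\frac{\kappa-\alpha\bar\tau}{\lambda}+\frac{\kappa^{-1}-\bar\alpha\tau}{\bar\lambda}-\xi\tau-\bar\xi\bar\tau. \tag{2}$$
Since $\xi\tau=(1-\alpha\tau)/\lambda$ and $\alpha/\lambda=r/\lambda-\xi$, we have
$$Q(\kappa)=\frac{\kappa-1}{\lambda}+\frac{\kappa^{-1}-1}{\bar\lambda}+\Big(\frac\alpha\lambda-\frac{\bar\alpha}{\bar\lambda}\Big)(\tau-\bar\tau) \tag{3}$$
and
$$Q(\kappa)=\Big(\sqrt{\kappa/\lambda}-\frac1{\sqrt{\kappa\bar\lambda}}\Big)^2+\frac{(\bar\xi-\xi)(\bar r-r)-(\bar h-h)^2}{r\bar r}. \tag{4}$$

**Lemma 1.** *A regular profile is continuously differentiable with $\varphi'>0$, and*
$$(\bar h-h)^2\le(\bar\xi-\xi)(\bar r-r).$$
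*Equality is possible only if $\varphi$ is affine between $\xi$ and $\bar\xi$.*

*Proof.* Convexity of $\varphi$ gives $\varphi'_-\le\varphi'_+$, and convexity of $\varphi^{-3}$ gives the reverse inequality. So $\varphi$ is differentiable, and by convexity continuously so. At 0 we use the right derivative.

Now $\varphi'$ is nondecreasing and $\varphi'/\varphi^4$ is nonincreasing. If $\varphi'$ vanished at one point it would vanish everywhere, so $\varphi'>0$. For $\xi<\bar\xi$, the same two facts give
$$0\le\log(\bar\lambda/\lambda)\le4\log(\bar r/r),$$
and hence $|\log(\bar h/h)|\le\log(\bar r/r)$. Thus $h=\varphi/\sqrt{\varphi'}$ is locally Lipschitz, with $|h'|\le h\varphi'/\varphi=\sqrt{\varphi'}$ almost everywhere. By the Cauchy–Schwarz inequality,
$$(\bar h-h)^2\le\Big(\int_\xi^{\bar\xi}\sqrt{\varphi'}\Big)^2\le(\bar\xi-\xi)(\bar r-r).$$
Equality requires $\varphi'$ to be constant on the interval. ∎

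Fix a regular profile and a type, whose index we drop. Let $x=\tau y$ be a best response at delays $\delta$, with nominal delay $\xi=\delta^TAy$ and reward $u$. The function $c^T\hat y-u\varphi(\delta^TA\hat y)$ of the plan $\hat y$ attains its maximum, zero, at $y$. Its directional derivatives there give $c^T\hat y\le u(\alpha+\lambda\delta^TA\hat y)$ for every plan. By homogeneity,
$$\frac{c^T\hat x}{u}\le\alpha\,t^T\hat x+\lambda\,\delta^TA\hat x\qquad\text{for all }\hat x\in X. \tag{5}$$
Here $\alpha\ge0$, because $\varphi(\xi)/\xi$ is nonincreasing.

**Lemma 2 (Law of demand).** *Let $\varphi$ be regular. Let $x,\bar x$ be best responses of one type at $\delta,\bar\delta$, with rewards $u,\bar u$. Then*
$$(\bar\delta-\delta)^TA(x-\bar x)\ge Q(\bar u/u)\ge0 .$$
*If the left side is zero, then $u=\bar u$ and $\bar x$ is also a best response at $\delta$.*

*Proof.* Let $\kappa=\bar u/u$. Applying (5) at $\delta$ and at $\bar\delta$ gives
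$$\delta^TA\bar x\ge\frac{\kappa-\alpha\bar\tau}{\lambda},\qquad\bar\delta^TAx\ge\frac{\kappa^{-1}-\bar\alpha\tau}{\bar\lambda}. \tag{6}$$
Add these and subtract $\delta^TAx=\xi\tau$ and $\bar\delta^TA\bar x=\bar\xi\bar\tau$. By (2), this is the first inequality. The second follows from (4) and Lemma 1.

Suppose the left side is zero. Then both terms of (4) vanish and (6) holds with equality. Lemma 1 gives $(\alpha,\lambda)=(\bar\alpha,\bar\lambda)$, and the first term of (4) then gives $\kappa=1$. Hence $\delta^TA\bar x=(1-\bar\alpha\bar\tau)/\bar\lambda=\bar\delta^TA\bar x$. So $\bar x$ is allowed at $\delta$, where it earns the optimal reward $u$. ∎

*Proof of Theorem 1, part 1.* Let $D(\delta)$ be the set of total demands $z=\sum_ld_lA_lx_l$ arising from best responses at $\delta$. It is nonempty, convex and compact. Its graph is closed, by the maximum theorem applied on the compact sets $Y_l$.

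A profile grows at least linearly, so $\sigma=\sup_\xi\xi/\varphi(\xi)$ is finite. Every $z\in D(\delta)$ satisfies $\delta^Tz\le\sigma\sum_ld_l$. Choose $M$ with $M\min_ib_i>\sigma\sum_ld_l$. By Kakutani's theorem there are $\delta\in[0,M]^I$ and $z\in D(\delta)$ such that $\delta$ maximizes $\hat\delta^T(z-b)$ over $\hat\delta\in[0,M]^I$. If $z_i>b_i$, then $\delta_i=M$ and $\delta^Tz>Mb_i$, which is impossible. If $z_i<b_i$, then $\delta_i=0$. So an equilibrium exists.

Fix an equilibrium $(\delta^o,x^o)$, with demand $z^o$. For any $\delta\ge0$ and $z\in D(\delta)$, define
$$G(\delta,z)=(\delta-\delta^o)^T(b-z)=(\delta-\delta^o)^T(z^o-z)+\delta^T(b-z^o). \tag{7}$$
Both terms on the right are nonnegative, the first by Lemma 2. If $G=0$, Lemma 2 shows that every type has the same reward at $\delta$ as at $\delta^o$, and that $(\delta,x^o)$ is an equilibrium.

If $(\delta,z)$ comes from an equilibrium, then $G=-(\delta^o)^T(b-z)\le0$. So $G=0$ and the rewards agree. ∎

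For the converse we compare two menus, each of which rations a single resource. The games constructed below have activities of unit duration and no balance constraints. Unused resources have supply 1. A type with one activity has reward 1 per completion.

**Lemma 3.** *Suppose a determinate rule contains nonconstant menus $\varphi_1(a_1)$ and $\varphi_2(a_2)$. Then $\varphi_2(\xi)=\varphi_1(p\xi)$ for some $p>0$, and $\varphi_1$ is regular.*

*Proof.* Both functions are profiles, and so are unbounded. Take any type that uses only resources 1 and 2. Let $z$ and $\bar z$ be its consumption at best responses to the first and second menu, and put
$$v=(z_1-\bar z_1,\ \bar z_2-z_2).$$

We claim that no positive combination $\sum_ld_lv_l$ has both coordinates positive. Suppose one does. Add a small mass of a type with one activity, consuming $(\xi,0)$ with $\varphi_1(\xi)>\varphi_2(0)$, so that both coordinates stay positive. Let $b_1$ be the total demand for resource 1 under the first menu. Let $b_2$ be the total demand for resource 2 under the second. Each menu then exhausts the resource it rations and leaves the other in excess supply. Both menus give equilibria, but the added type has different rewards in them. This proves the claim.

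By separation, there is a nonzero $q\ge0$ such that
$$q^Tv\le0\quad\text{for all such types and best responses}. \tag{8}$$
For a type with one activity consuming $(\xi_1,\xi_2)$, this implies
$$\big(\varphi_1(\xi_1)-\varphi_2(\xi_2)\big)(q_1\xi_1-q_2\xi_2)\ge0 .$$
Since both profiles are unbounded, neither $q_i$ is zero. By continuity, $\varphi_1(\xi_1)=\varphi_2(\xi_2)$ whenever $q_1\xi_1=q_2\xi_2$. This proves the first assertion. After changing the unit of resource 2, we may assume $\varphi_1=\varphi_2=\varphi$ and $q=(1,1)$.

Now take $\xi,\bar\xi>0$ with positive subgradients $\lambda,\bar\lambda$, and $\kappa>0$. Define $\eta,\bar\eta$ by
$$\alpha+\lambda\bar\eta=\kappa\bar r,\qquad\bar\alpha+\bar\lambda\eta=r/\kappa .$$
Suppose both are nonnegative. Consider a type with two activities. The first consumes $(\xi,\eta)$ and has reward $r$. The second consumes $(\bar\eta,\bar\xi)$ and has reward $\kappa\bar r$.

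A plan consuming $(a_1,a_2)$ has reward $\alpha+\lambda a_1\le\varphi(a_1)$. So the first activity at rate $\tau$ is a best response to the first menu. The same reward also equals $\kappa(\bar\alpha+\bar\lambda a_2)\le\kappa\varphi(a_2)$. So the second activity at rate $\bar\tau$ is a best response to the second menu. Therefore (8) and (2) give
$$Q(\kappa)=\bar\eta\bar\tau+\eta\tau-\xi\tau-\bar\xi\bar\tau\ge0. \tag{9}$$

Suppose $\varphi$ has a kink at $\xi>0$. Take $\bar\xi=\xi$ and subgradients $0<\lambda<\bar\lambda$. For $\kappa$ slightly below 1, both $\eta$ and $\bar\eta$ are positive, while (3) gives $Q(\kappa)<0$. This contradicts (9). So $\varphi$ is continuously differentiable on $(0,\infty)$.

Let $U=(\xi_0,\infty)$ be the set of positive points at which $\varphi'>0$. For $\xi\in U$ and $\bar\xi$ close to $\xi$, take $\kappa=\sqrt{\lambda/\bar\lambda}$. Then $\eta$ and $\bar\eta$ are close to $\xi$, hence positive. The first term of (4) vanishes, so (9) gives
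$$(\bar h-h)^2\le(\bar\xi-\xi)(\bar r-r).$$
The lower right Dini derivative of the continuous function $h\varphi$ is therefore at least $-\varphi\sqrt{\varphi'}+h\varphi'=0$. Hence $(h\varphi)^{-2}=\varphi'/\varphi^4$ is nonincreasing on $U$.

If $\xi_0>0$, this positive nonincreasing function would tend to zero as $\xi\downarrow\xi_0$, which is impossible. So $\xi_0=0$, and $\varphi^{-3}$ is convex. ∎

*Proof of Theorem 1, part 2.* In a game where no resource is used, every equilibrium menu is constant. So $\mathcal R$ contains a constant menu $g\equiv\gamma$, and by determinacy only one.

Let $\Gamma(i,\xi,r)$ be the game with a unit mass of players whose only activity consumes $\xi>0$ units of resource $i$, with $b_i=\xi/r$. Its equilibrium menus depend only on $a_i$. The constant menu gives an equilibrium exactly when $\gamma\ge r$. A nonconstant menu of this kind gives one exactly when $g(\xi e_i)=r$.

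Taking $r>\gamma$ shows that $\mathcal R$ contains a nonconstant menu depending only on $a_i$, for each $i$. By Lemma 3, applied to pairs of resources, all such menus have the form $\varphi(pa_i)$ with $p>0$, for one regular $\varphi$. By Lemma 1, $\varphi$ is strictly increasing.

If $\gamma<\varphi(0)$, then $\Gamma(1,1,r)$ has no equilibrium for $\gamma<r<\varphi(0)$. If $\gamma>\varphi(0)$, take a menu $\varphi(pa_1)$ of $\mathcal R$ and $\xi>0$ with $r=\varphi(p\xi)<\gamma$. Then $\Gamma(1,\xi,r)$ has equilibria with rewards $1/r$ and $1/\gamma$. Hence $\gamma=\varphi(0)$.

Finally, for $p>0$, the only possible equilibrium menu of $\Gamma(i,1,\varphi(p))$ is $\varphi(pa_i)$. So this menu belongs to $\mathcal R$. ∎

*Proof of Theorem 1, part 3.* We work in the open positive orthant. Any two menus $g,\bar g\in\mathcal R$ have the following property.

**(S)** *A positive combination of points at which $g>\bar g$ never equals a positive combination of points at which $g<\bar g$.*

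To see this, associate with each point $a$ a type with one activity consuming $a$. Its demands under the two menus differ by $a\,(1/\bar g(a)-1/g(a))$. If (S) failed, suitable masses would make these differences cancel. Setting $b$ equal to the common total demand would give two equilibria with different rewards.

Fix a nonconstant $g\in\mathcal R$. By monotonicity and convexity, $g$ is unbounded on every positive ray. Applying (S) with the constant menu gives $g\ge\varphi(0)$. So $P=\varphi^{-1}\circ g$ is well defined.

Next apply (S) with the menus $\varphi(pa_1)$. For fixed $a$ and $p$, the expression $P(sa)/s-pa_1$ cannot take both signs as $s>0$ varies. Since $p\ge0$ is arbitrary, $P$ is positively homogeneous. It is also positive and nondecreasing. Its sublevel sets are convex, so homogeneity makes it convex.

Choose a point at which $P$ is differentiable. Its gradient $\delta$ is nonnegative and nonzero, and $P(z)\ge\delta^Tz$ for all $z$. Fix $k$ with $\delta_k>0$, and put
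$$\Pi=\{z>0:\delta^Tz=1\},\qquad F=\{z\in\Pi:P(z)=1\}.$$
The set $F$ is convex, since $P\ge1$ on $\Pi$. Call $a\in\Pi$ *good* if $P$ is differentiable at $a$ with gradient $\delta$. By homogeneity, a good point exists and all good points lie in $F$.

Let $a$ be good and $i\ne k$. We claim that $F$ contains the slice $\{z\in\Pi:z_i=a_i\}$. Suppose instead that $P(z)>1$ at a point of this slice. Move $z$ slightly within $\Pi$, adjusting $z_k$, so that $z_i>a_i$ while still $P(z)/z_i>1/a_i$. For small $\epsilon>0$,
$$\frac{P(a+\epsilon z)}{a_i+\epsilon z_i}=\frac{1+\epsilon+o(\epsilon)}{a_i+\epsilon z_i}<\frac1{a_i}.$$
Choose $p$ strictly between the two sides, and let $\bar g$ be the menu with slowdown $\varphi(p\,\cdot)$ in the $i$-th coordinate. Then $g>\bar g$ at $a$ and at $z$, but $g<\bar g$ at $a+\epsilon z$. This contradicts (S) and proves the claim.

The coordinates $(z_i)_{i\ne k}$ parametrize $\Pi$, and there are at least two of them because $I\ge3$. So the convex set $F$ contains two distinct coordinate slices through $a$, and hence a neighborhood of $a$ in $\Pi$. Every other point of a slice through $a$ lies strictly between $a$ and a further point of that slice. It is therefore interior to $F$ as well. By homogeneity, interior points of $F$ are good.

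Changing one of the coordinates $(z_i)_{i\ne k}$ keeps another fixed, so it takes good points to good points. The parameter set is $\{(z_i)_{i\ne k}>0:\sum_{i\ne k}\delta_iz_i<1\}$. Any two of its points are connected by such changes, through their coordinatewise minimum. Hence $F=\Pi$ and $P(z)=\delta^Tz$. By continuity, $g(a)=\varphi(\delta^Ta)$ on the closed orthant. Thus $\mathcal R\subset\mathcal W_\varphi$.

Conversely, fix $\delta\ge0$. Take $I$ types of unit mass, where type $i$ has one activity consuming $e_i$, and let $b_i=1/\varphi(\delta_i)$. The delays $\delta$ give an equilibrium of $\mathcal W_\varphi$. The rule $\mathcal R$ also has an equilibrium, with some delays $\bar\delta$. By part 1, $\varphi(\bar\delta_i)=\varphi(\delta_i)$ for all $i$. So $\bar\delta=\delta$, and this menu belongs to $\mathcal R$. ∎

Regular waiting rules are also stable. Consider the delay dynamics proposed in [6] for queues:
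$$\dot\delta_i=\frac{z_i}{b_i}-1,\qquad z\in D(\delta), \tag{10}$$
where the right side is replaced by its positive part when $\delta_i=0$. Each delay reacts only to the demand for its own resource. Solutions exist from every initial point, as for any such projected inclusion with a bounded, upper semicontinuous right side having nonempty compact convex values [11].

**Corollary 1.** *For a regular profile, every absolutely continuous solution of (10) converges to the delay vector of an equilibrium.*

*Proof.* We use the standard argument for monotone flows (compare [4]). For equilibrium delays $\delta^o$, let $V=\frac12\sum_ib_i(\delta_i-\delta_i^o)^2$. Taking a positive part at $\delta_i=0$ can only lower $\dot V$. So $\dot V\le-G(\delta,z)\le0$ almost everywhere.

The trajectory is therefore bounded, and $G\to0$ along some sequence of times tending to infinity. Along a subsequence, $(\delta,z)$ tends to a point $(\delta^\infty,z^\infty)$ with $z^\infty\in D(\delta^\infty)$ and $G=0$. As shown after (7), $\delta^\infty$ is an equilibrium delay vector. Now take $\delta^o=\delta^\infty$. The resulting $V$ is nonincreasing and tends to zero along the subsequence, so it tends to zero. ∎

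### 4.2 Price of Anarchy

The *inefficiency* of a feasible allocation $x$ with positive rewards is
$$\max_{\hat x\text{ feasible}}\ \min_l\ \frac{c_l^T\hat x_l}{c_l^Tx_l}.$$
The *price of anarchy* of a rule is the supremum of the inefficiency over all games and equilibria. For a single type, the inefficiency is the ratio of optimal to equilibrium reward, as in [6].

**Proposition 1.** *For a regular profile, the price of anarchy of $\mathcal W_\varphi$ is $\sup_{\xi\ge0}\rho(\xi)$, where*
$$\rho(\xi)=1+\big(\varphi(\xi)-\xi\varphi'(\xi)\big)\Big(1-\frac1{\varphi(\xi)}\Big).$$
*The lower bound holds, with games of a single type, for every rule that contains the menu $\varphi(a_1)$.*

*Proof.* Let $(\delta,x)$ be an equilibrium and let $\hat x$ be feasible. Let $\xi_l,\alpha_l,\lambda_l$ correspond to the best response $x_l$. We have $\rho(\xi_l)=\alpha_l+\lambda_l\delta^TA_lx_l$. Since $\alpha_l\ge0$ and $t_l^T\hat x_l\le1$, inequality (5) gives
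$$\frac{c_l^T\hat x_l}{c_l^Tx_l}\le\rho(\xi_l)+\lambda_l\,\delta^TA_l(\hat x_l-x_l).$$
Multiply by $d_l/\lambda_l$ and sum. Feasibility and condition 3 of Definition 2 give
$$\delta^T\sum_ld_lA_l\hat x_l\le\delta^Tb=\delta^T\sum_ld_lA_lx_l .$$
Therefore
$$\sum_l\frac{d_l}{\lambda_l}\,\frac{c_l^T\hat x_l}{c_l^Tx_l}\le\sum_l\frac{d_l}{\lambda_l}\,\rho(\xi_l), \tag{11}$$
which proves the upper bound.

For the lower bound, fix $\xi>0$ and take a unit mass of players with two activities of unit duration. The first consumes $\xi$ units of resource 1 and has reward $r$. The second consumes nothing and has reward $\alpha$. Let $b_1=\xi/r$.

Every plan has reward $\alpha+\lambda a_1\le\varphi(a_1)$. So the rates $(1/r,0)$ form an equilibrium under the menu $\varphi(a_1)$, with reward 1. The rates $(1/r,1-1/r)$ are feasible and have reward $\rho(\xi)$. The case $\xi=0$ follows by continuity. ∎

For queues, $\rho(\xi)=2-1/(1+\xi)$. This recovers the factor 2 of [6].

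**Theorem 2.** *The quartic rule is determinate and has price of anarchy $\rho^*$, defined in (1). If $I\ge2$, every determinate rule has price of anarchy at least $\rho^*$, even when inefficiency is measured only in games of a single type.*

*Proof.* The profile $\varphi^*$ is regular, so the quartic rule is determinate. For $\xi\le3/4$ we have $\xi=1-r^{-3}$ and $\lambda=r^4/3$. Hence $\alpha=r(4-r^3)/3$ and
$$\rho(\xi)=1+\frac{(r-1)(4-r^3)}3,\qquad1\le r\le4^{1/3}.$$
For $\xi\ge3/4$ we have $\alpha=0$ and $\rho(\xi)=1$. By Proposition 1, the price of anarchy is $\rho^*$.

Now let $\mathcal R$ be determinate, with $I\ge2$. By Theorem 1, it contains the menu $\varphi(a_1)$ for a regular $\varphi$. By Proposition 1, it suffices to find $\xi$ with $\rho(\xi)\ge\rho^*$.

If $\varphi(0)\ge r^*$, then $\rho(0)=\varphi(0)>\rho^*$. Otherwise choose $\xi$ with $r=\varphi(\xi)=r^*$. The convex function $\varphi^{-3}$ lies above its tangent at $\xi$, so
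$$1\ge\varphi(0)^{-3}\ge r^{-3}+3\lambda\xi r^{-4}. \tag{12}$$
Thus $\lambda\xi\le(r^4-r)/3$ and $\alpha\ge r(4-r^3)/3$. This gives $\rho(\xi)\ge\rho^*$. ∎

For the quartic rule, the factors $1/\lambda_l$ in (11) differ by a ratio of at most $4^{4/3}<6.4$. So (11) bounds an average of the players' proportional gains in which all players have comparable weight. Also, optimality forces equality in (12). Up to the scale of delays, the profile of any optimal determinate rule with $I\ge2$ therefore agrees with $\varphi^*$ until the slowdown reaches $r^*$.

### 4.3 Computation

**Corollary 2.** *In the random assignment problem with rational utilities, an exactly envy-free lottery over partial matchings with inefficiency at most $\rho^*+\epsilon$ can be computed in time polynomial in the input size and $1/\epsilon$.*

*Proof.* We use the quartic rule and obtain the bound $\rho^*+O(\epsilon)$ for small $\epsilon$, which suffices.

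First we sharpen Lemma 2. Put $\theta=\max(\tau,4^{-1/3})$. On both pieces of $\varphi^*$ we have $\lambda=1/(3\theta^4)$ and $\alpha/\lambda=4\theta^3-1$. Substituting in (3) gives
$$\begin{aligned}Q(\kappa)&\ge3\big(\theta^2\sqrt\kappa-\bar\theta^2/\sqrt\kappa\big)^2-3(\theta^2-\bar\theta^2)^2+4(\theta^3-\bar\theta^3)(\theta-\bar\theta)\\&=3\big(\theta^2\sqrt\kappa-\bar\theta^2/\sqrt\kappa\big)^2+(\theta-\bar\theta)^4 .\end{aligned}$$
Since $\theta,\bar\theta\in[4^{-1/3},1]$, the bound $Q(\kappa)\le2\epsilon^4$ implies $\kappa=1+O(\epsilon)$. By (7) and Lemma 2, if $G(\delta,z)\le2\epsilon^4$, then every agent's reward at $\delta$ is within a factor $1+O(\epsilon)$ of her equilibrium reward.

Let $N=n+m$. Starting from $\delta^1=0$, iterate
$$\delta^{k+1}=\big[\delta^k+\eta(z^k-b)\big]^+,\qquad z^k\in D(\delta^k),\qquad\eta=\epsilon^4/N^2,$$
for $T=\lceil N^4/\epsilon^8\rceil$ steps. We have $\|z^k-b\|\le N$ and $\|\delta^o\|\le(\delta^o)^Tb\le n\sigma\le N$. Projection onto the orthant is nonexpansive, so
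$$\|\delta^{k+1}-\delta^o\|^2\le\|\delta^k-\delta^o\|^2-2\eta\,G(\delta^k,z^k)+\eta^2N^2 .$$
Summing shows that $G(\delta^k,z^k)\le\epsilon^4$ for some $k\le T$.

Each agent has a best response that uses at most two items. Indeed, fixing her working time and her spending leaves a linear program with two equality constraints. For each pair of items, the best response solves a semialgebraic problem of constant degree and dimension. An exact best response can thus be approximated to polynomially many bits in polynomial time. The iterates are polynomially bounded, so rounding $z^k$ to that precision still leaves some $k$ with $G(\delta^k,z^k)\le2\epsilon^4$.

For each $k$, let $u_l^k$ be a rational approximation, with relative error $\epsilon$, of agent $l$'s reward at $\delta^k$. Solve the linear program
$$\max\{\mu:\ x\text{ is feasible and envy-free},\ c_l^Tx_l\ge\mu u_l^k\text{ for all }l\}.$$
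The equilibrium allocation is feasible and envy-free. So for the index $k$ found above, the solution gives every agent at least $1-O(\epsilon)$ times her equilibrium reward. By Theorem 2, its inefficiency is at most $\rho^*+O(\epsilon)$.

The inefficiency of each of the $T$ solutions is itself the value of a linear program. We output the solution for which it is least. ∎

## 5 Discussion

In [6], delays add across resources because players are assumed to collect tickets one at a time. Theorem 1 gives a different reason: with three or more resources, every determinate rule has linear delays. What the designer can choose is how nominal delay is converted into waiting. Queues convert it linearly, and lose up to half of the reward. The best conversion loses at most $1-1/\rho^*\approx15.4\%$. With two or more resources, any rule that guarantees more has a game with no equilibrium, or with equilibria whose rewards differ.

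The lower bound concerns rules in the sense of Definition 2. It does not apply to a planner who collects the types and selects one of several pseudo-market equilibria. It also uses determinacy in games whose activities consume two resources at once. Better constants may be possible on smaller domains, such as random assignment. For $I=2$ we have found the optimal constant, but have not classified all determinate rules.

The quartic rule needs persistent accounts and verifiable waiting, whereas a physical queue needs neither. The model is stationary and nonatomic, and Corollary 1 assumes that activity rates respond at once to the delays. It remains open whether the constant $\rho^*$ can be attained by finitely many players facing random supplies and travel times.

## References

1. I. Ashlagi, J. D. Leshno, P. Qian, A. Saberi. Price discovery in waiting lists. Working paper, 2022.
2. Y. Barzel. A theory of rationing by waiting. *Journal of Law and Economics* 17, 1974.
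3. M. Braverman, J. Chen, S. Kannan. Optimal provision-after-wait in healthcare. arXiv:1312.1955.
4. R. E. Bruck. Asymptotic convergence of nonlinear contraction semigroups in Hilbert space. *Journal of Functional Analysis* 18, 1975.
5. T. Chen, X. Chen, B. Peng, M. Yannakakis. Computational hardness of the Hylland–Zeckhauser scheme. *SODA*, 2022.
6. C. Courcoubetis, A. Dimakis. Closed non-atomic resource allocation games. arXiv:2007.08318.
7. X. Freixas, A. Mas-Colell. Engel curves leading to the weak axiom in the aggregate. *Econometrica* 55, 1987.
8. J. Garg, Y. Tao, L. A. Végh. Tight efficiency bounds for the probabilistic serial and related mechanisms. arXiv:2507.03359.
9. R. Gopalakrishnan, J. R. Marden, A. Wierman. Potential games are necessary to ensure pure Nash equilibria in cost sharing games. *Mathematics of Operations Research* 39, 2014.
10. P. J. Hammond. Straightforward individual incentive compatibility in large economies. *Review of Economic Studies* 46, 1979.
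11. C. Henry. An existence theorem for a class of differential equations with multivalued right-hand side. *Journal of Mathematical Analysis and Applications* 41, 1973.
12. A. Hylland, R. Zeckhauser. The efficient allocation of individuals to positions. *Journal of Political Economy* 87, 1979.
13. N. Immorlica, B. Lucier, G. Weyl, J. Mollner. Approximate efficiency in matching markets. *WINE*, 2017.
14. R. Johari, J. N. Tsitsiklis. Efficiency of scalar-parameterized mechanisms. *Operations Research* 57, 2009.
15. L. G. Mitjushin, V. M. Polterovich. Criteria for monotonicity of demand functions. *Ekonomika i Matematicheskie Metody* 14, 1978.
16. T. Tröbst, V. V. Vazirani. Cardinal-utility matching markets: the quest for envy-freeness, Pareto-optimality, and efficient computability. *EC*, 2024. arXiv:2402.08851.
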